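\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\x}{\mathtt{x}}
\newcommand{\y}{\mathtt{y}}
\newcommand{\ch}{\mathtt{c}}
\newcommand{\pot}{\epsilon^{\mathrm{pot}}}

\begin{document}
\title{A Symmetry-based Analysis of MAP Erasure Decoding for Randomly Labeled Nonbinary LDPC Codes on Arbitrary Graphs of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum-a-posteriori (MAP) erasure decoding of nonbinary low-density parity-check (LDPC) codes whose Tanner graph is fixed and whose edge labels are uniform in $\GL_m(\F_q)$, $q\ge3$. For every graph of girth $g$ and every erasure pattern, we show that the equivocation exceeds a Hall-type counting bound by at most $O(1/g)$ per parity equation in expectation, with a constant depending only on $q$ and $m$. For $m=1$, the expected rank is at least $1-6/g$ times the matching number. The order $1/g$ is optimal, and no such bound holds over $\F_2$. On every bounded-degree graph sequence with the local tree statistics of a standard ensemble, the equivocation is then given by the potential function of density evolution. On every regular graph sequence with fixed degrees, variable degree at least three, $n$ variable nodes and girth growing faster than $(\log\log n)^3$, the MAP threshold for block errors equals the potential threshold. For $q=2$ the results hold when packets of at least two bits are erased and the labels also mix the bits within a packet. Erasures of single bits are not covered.
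\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{otential} functions are the standard tool for analyzing spatially-coupled LDPC codes. The belief propagation (BP) threshold of a coupled ensemble saturates to the potential threshold of the uncoupled density evolution (DE) recursion \cite{KRU,Yedla,Kumar}. For the nonbinary ensembles of Rathi and Urbanke \cite{RU}, whose edges carry random invertible matrices, this was studied on the erasure channel in \cite{AG}. Zhang \textit{et al.} \cite{Zhang} then found the potential function for all degree distributions from a duality rule for entropy. Saturation on symmetric channels over $\F_q$ is treated in \cite{LH}.

The potential threshold matters because it is expected to be the MAP threshold of the uncoupled code. For nonbinary ensembles, an upper bound on the MAP threshold was conjectured to be tight in \cite{RU}, and its relation to the potential threshold was left open in \cite[Remark 2]{AG}. The known results of this type concern \emph{random} graphs. They include \cite{MMU,GMU} for binary codes. The closest to our work is that of Coja-Oghlan \textit{et al.} \cite{CEGHR}, who proved Lelarge's conjecture \cite{Lelarge} that a sparse matrix supported on a random graph with given degrees has rank asymptotically equal to the matching number computed in \cite{BLS}.

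A nonbinary code is often designed differently: one constructs a graph of large girth and then chooses the labels. Girth controls BP, which is local, and so gives reliable decoding below the BP threshold \cite{PTS}. MAP decoding depends on the rank of the whole matrix. On a prescribed graph, the rank equals the matching number for generic labels \cite{Edmonds}, which calls for a growing field. In characteristic zero, ranks of bounded integer matrices can be studied locally through their spectra \cite{Luck}. Neither method applies over a fixed finite field, and the proofs for random graphs resample the graph.

In this paper we show that the randomness of the labels is enough. We state our three contributions here for uniform labels in $\GL_m(\F_q)$ with $q\ge3$, when $\F_q$-coordinates are erased.

\begin{itemize}
\item For every graph of girth $g$ and every erasure pattern, counting unknowns and equations determines the expected equivocation up to $O_{q,m}(1/g)$ per equation (Theorem \ref{T1}). No regularity, expansion or degree bound is needed. In particular, a matrix with independent uniform nonzero entries on a bipartite graph of girth $g$ and matching number $\nu$ satisfies
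\[
(1-6/g)\,\nu\le\E\,\mathrm{rank}\le\nu .
\]
Over $\F_2$ the rank can be an arbitrarily small fraction of $\nu$ at any girth, if the degrees may be large (Proposition \ref{P1}).
\item If the counting condition holds with a fixed relative margin, the erasures are recovered \emph{exactly}, except with probability $O(n)\exp(-\exp(\Omega(g^{1/3})))$ (Theorem \ref{T2}).
\item For independent erasures, the potential function gives the limiting equivocation on every bounded-degree graph sequence with the local statistics of a $(\lambda,\rho)$ ensemble (Theorem \ref{T3}). For $(d_v,d_c)$-regular graphs with $d_v\ge3$ and girth $\omega((\log\log n)^3)$, the potential threshold is the MAP threshold for block errors (Theorem \ref{T4}). For example, every $(3,6)$-regular graph sequence of logarithmic girth with random signs over $\F_3$ has block threshold $0.4881\ldots$, while its BP threshold is $0.4294\ldots$
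\end{itemize}

The proofs need a symmetry of the symbols that preserves the erasure pattern. For $q=2$ such a symmetry exists when packets of two or more bits are erased, and we treat that case too. It does not exist for the single-bit erasures of \cite{RU,AG,Zhang}, where we obtain only the converse bound.

Section II introduces the codes and the DE notation. Section III studies a fixed erasure pattern on a fixed graph. Section IV relates the counting bound to the potential function and derives the thresholds. Section V concludes, and three proofs are deferred to the appendices.

\subsection{Notations}
We write $\F=\F_q$. A Tanner graph $G$ is a simple bipartite graph with $n$ variable nodes (VNs), denoted by $u,v$, and with check nodes (CNs), denoted by $a,b$. The neighborhood of $a$ is $\partial a$. The number $g\ge4$ is an even integer. A family $S=(S_v)$ of subspaces is identified with its direct sum, so $\dim S=\sum_v\dim S_v$.

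\section{Preliminaries}

\subsection{Randomly Labeled Codes on a Fixed Graph}

\begin{definition}
A subgroup $\Gamma\le\GL_\kappa(\F)$ is \emph{mixing} if it contains an element $\gamma_0$ such that $\gamma_0-I$ is invertible.
\end{definition}

Fix a mixing group $\Gamma$. Each VN carries a symbol $x_v\in\F^m\otimes\F^\kappa$, viewed as $m$ packets of $\kappa$ field elements. Each edge carries an $m_a\times m$ matrix $W_{av}$ and a \emph{label} $\gamma_{av}\in\Gamma$. CN $a$ imposes
\begin{equation}\label{code}
\sum_{v\in\partial a}(W_{av}\otimes\gamma_{av})\,x_v=0 .
\end{equation}
The labels are independent and uniform in $\Gamma$. We put $r=\sum_am_a$, and we let $Q=(q^{m\kappa}-1)/(q-1)$ be the number of lines through the origin in the symbol space.

In Section III the matrices $W_{av}$ are arbitrary and fixed. In Section IV we take $m_a=m$ and let them be uniform in $\GL_m(\F)$, independently of each other and of the labels. This includes the following cases.
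\begin{enumerate}
\item $q\ge3$, $\kappa=1$, $\Gamma=\F^*$. The edge matrices $\gamma_{av}W_{av}$ are uniform in $\GL_m(\F_q)$.
\item $q=2$, $m=1$, $\kappa\ge2$, $\Gamma=\GL_\kappa(\F_2)$. These are the labels of \cite{RU,Zhang}, with whole symbols erased.
\item $q=2$, $\kappa=2$, $\Gamma=\GL_2(\F_2)$, with any $m$. The DE recursion and the potential function are exactly those of \cite{Zhang}.
\end{enumerate}
In the last two cases, multiplication by an element of $\F_{2^\kappa}\setminus\{0,1\}$ serves as $\gamma_0$.

An \emph{erasure pattern} is a family of subspaces $E_v\subseteq\F^m$. For packet erasures, $E_v$ is spanned by the erased coordinates. Let $\A$ be the parity-check map (\ref{code}) restricted to $\bigoplus_vE_v\otimes\F^\kappa$. The codewords compatible with the received word form a coset of $\ker\A$. Hence the equivocation, measured in packets, is
\[
\mathcal N=\kappa^{-1}\dim\ker\A ,
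\]
and the MAP decoder finds the transmitted word with probability $q^{-\kappa\mathcal N}$.

\begin{definition}
For subspaces $S_v\subseteq E_v$, let $T_a(S)=\sum_{v\in\partial a}W_{av}S_v$ and $T(S)=(T_a(S))$. The \emph{deficiency} of the pattern is
\[
\Phi=\max_S\,\{\dim S-\dim T(S)\}.
\]
The pattern has \emph{margin} $\delta\in(0,1)$ if $\dim S\le(1-\delta)\dim T(S)$ for all $S$.
\end{definition}

For scalar nonzero $W_{av}$, $\Phi$ is the deficiency in Hall's theorem, that is, the number of erased VNs missed by a maximum matching. Its subspace version also appears in the theory of noncommutative rank \cite{FR}. For subspaces $S_v\subseteq E_v\otimes\F^\kappa$ we define $T(S)$ in the same way, using $W_{av}\otimes I$.

\begin{lemma}\label{Lcount}
For all labels, $\mathcal N\ge\Phi$. For all subspaces $S_v\subseteq E_v\otimes\F^\kappa$, we have $\dim S-\dim T(S)\le\kappa\Phi$. If the pattern has margin $\delta$, then also $\dim S\le(1-\delta)\dim T(S)$.
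\end{lemma}
\begin{IEEEproof}
For $S_v\subseteq E_v$, the map $\A$ sends $S\otimes\F^\kappa$ into $T(S)\otimes\F^\kappa$, which gives the first claim. For a subspace $Z\subseteq V\otimes\F^\kappa=V^\kappa$, let $Z^{[j]}\subseteq V$ consist of the $j$-th components of those elements whose later components vanish. Then $\dim Z=\sum_j\dim Z^{[j]}$ and $T_a(S)^{[j]}\supseteq T_a(S^{[j]})$. Summing over $j$ gives the other claims.
\end{IEEEproof}

\subsection{Subspace Messages and Their Densities}

Suppose that the $W_{av}$ are invertible. BP for the system $\sum_vW_{av}x_v=0$, $x_v\in E_v$, passes the subspaces
\begin{equation}\label{BP}
Y_{a\to v}=W_{av}^{-1}\sum_{u\in\partial a\setminus v}W_{au}X_{u\to a},\qquad
X_{v\to a}=E_v\cap\bigcap_{b\in\partial v\setminus a}Y_{b\to v},
\end{equation}
starting from $X_{v\to a}=E_v$. The messages decrease with the iterations. By induction, every solution has $x_v$ in all messages entering or leaving $v$.

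A \emph{density} is a probability vector $\mathtt a$ on $\{0,\dots,m\}$. It represents a random subspace of $\F^m$ with a $\GL_m(\F)$-invariant law and dimension distribution $\mathtt a$. The unit mass at $k$ is $\Delta_k$, and $H(\mathtt a)=\sum_kka_k$. As in \cite{RU,Zhang}, $\mathtt a\boxdot\mathtt b$ and $\mathtt a\boxtimes\mathtt b$ are the densities of the intersection and the sum of independent subspaces. Both operations are commutative and associative, and we extend them bilinearly. The dimension formula for two subspaces gives the duality rule of \cite{Zhang} over every field:
\begin{equation}\label{dual}
H(\mathtt a\boxdot\mathtt b)+H(\mathtt a\boxtimes\mathtt b)=H(\mathtt a)+H(\mathtt b).
\end{equation}

We write $\mathtt a'\preceq\mathtt a$ for the stochastic order. Equivalently, the two subspaces can be coupled so that $U'\subseteq U$, by reading them off a uniformly random complete flag. Thus both operations preserve the order. Put $\langle\mathtt a,\mathtt b\rangle=H(\mathtt a\boxdot\mathtt b)$. Since the image of $U\cap V$ in $U/U'$ grows with $V$,
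\begin{equation}\label{super}
\langle\mathtt a-\mathtt a',\mathtt b-\mathtt b'\rangle\ge0\qquad\text{if }\mathtt a'\preceq\mathtt a\text{ and }\mathtt b'\preceq\mathtt b .
\end{equation}

\section{Gauge Symmetry and the Counting Bound}

In this section $G$ has girth at least $g$. The matrices $W_{av}$ and the erasure pattern are fixed, and only the labels are random.

\subsection{Influences of Gauge-Invariant Events}

A \emph{gauge transformation} assigns an element $h_i\in\Gamma$ to each node $i$ and replaces $\gamma_{av}$ by $h_a\gamma_{av}h_v^{-1}$. It preserves the law of the labels. Its effect on $\A$ is a change of coordinates by $I\otimes h_i$ at each node.

\begin{definition}
Fix a CN $o$. An event $\mathcal A$ is \emph{$o$-invariant} if it is preserved by all gauge transformations with $h_o=I$. Its \emph{influence} is $\Inf(\mathcal A)=\sum_b\E\,\mathrm{Var}_b(1_{\mathcal A})$, where $\mathrm{Var}_b$ is the variance over the labels at CN $b$.
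\end{definition}

\begin{lemma}\label{Linf}
Let $\mathcal A$ be $o$-invariant, with probability $p>0$.

1) We have $\Inf(\mathcal A)\ge\frac g2\,p(1-p)$.

2) There is a constant $C_0$ depending only on $|\Gamma|$ such that, if $\Lambda\ge1$, $p\ge e^{-\Lambda}$ and $g\Lambda\le e^{g/32}$, then
\[
\Inf(\mathcal A)\ge\frac{g\,(1+\ln(1/p))}{C_0\ln^2(g\Lambda)}\,p(1-p).
\]
\end{lemma}
\begin{IEEEproof}
Take the orthogonal (Efron--Stein) decomposition $1_{\mathcal A}=\sum_Ff_F$ over edge sets $F$ \cite[Ch.~8]{OD}. The term $f_F$ depends only on the labels in $F$ and has mean zero in each of them. If $c(F)$ is the number of CNs met by $F$, then
\begin{equation}\label{ES}
p(1-p)=\sum_{F\ne\emptyset}\|f_F\|_2^2,\qquad\Inf(\mathcal A)=\sum_Fc(F)\|f_F\|_2^2 .
\end{equation}
A gauge transformation acts on each label separately by a bijection, so every $f_F$ is $o$-invariant. Suppose that a node other than $o$ has degree one in $F$. A gauge transformation at that node changes one label of $F$ arbitrarily and fixes the others. Then $f_F$ does not depend on that label, and so $f_F=0$.

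Call $F$ \emph{closed} if no node other than $o$ has degree one in it. Only closed sets contribute to (\ref{ES}). A nonempty closed set contains a cycle, so it has $c(F)\ge g/2$. This proves Claim 1). Claim 2) is proved in Appendix A.
\end{IEEEproof}

\begin{remark}
Claim 1) is an instance of the observation of Khot and Naor \cite{KN} that invariance under a code removes the low-degree Fourier terms. Claim 2) derives small-set expansion from a fourth-moment inequality, as in \cite[Ch.~9]{OD} and \cite{Barak}. Symmetry and influences were used for erasure decoding in \cite{RM}. There the symmetry is an automorphism group of the code, whereas $G$ here need not have any automorphism.
\end{remark}

Give each CN an independent exponential clock of rate one, independent of the labels. Let $D_t$ be the set of CNs whose clocks have rung by time $t$. Every function $\varphi$ on sets of CNs satisfies
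\begin{equation}\label{dynkin}
\varphi(\emptyset)-\varphi(\text{all CNs})=\int_0^\infty\E\sum_{b\notin D_t}\big[\varphi(D_t)-\varphi(D_t\cup b)\big]\,dt .
\end{equation}

\begin{lemma}\label{Ltime}
Let $\mathcal A(D)$ be $o$-invariant events that increase with $D$, such that $\mathcal A(D)$ does not depend on the labels at the CNs in $D$. Put $p(D)=\PP(\mathcal A(D))$, and assume $p(\emptyset)\ge e^{-\Lambda}$. Then
\[
\int_0^\infty\E[1-p(D_t)]\,dt\le\tau(\Lambda),
\]
where one may take $\tau(\Lambda)=2\Lambda/g$. If $\Lambda\ge1$ and $g\Lambda\le e^{g/32}$, one may also take $\tau(\Lambda)=C_0\ln^3(g\Lambda)/g$.
\end{lemma}
\begin{IEEEproof}
Fix $D$ and $b\notin D$. Let $\bar f$ be the average of $1_{\mathcal A(D)}$ over the labels at $b$. It vanishes outside $\mathcal A(D\cup b)$, so $p(D)^2\le p(D\cup b)\,\E\bar f^2$ by Cauchy--Schwarz. With $\omega(D)=-\ln p(D)$, we get
\[
\E\,\mathrm{Var}_b(1_{\mathcal A(D)})=p(D)-\E\bar f^2\le p(D)\Big(1-\frac{p(D)}{p(D\cup b)}\Big)\le p(D)\big(\omega(D)-\omega(D\cup b)\big).
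\]
The CNs in $D$ contribute nothing to the influence.

Let $\psi(\omega)=2\omega/g$ in the first case, and $\psi(\omega)=C_0g^{-1}\ln^2(g\Lambda)\ln(1+\omega)$ in the second. Concavity of $\psi$ and Lemma \ref{Linf} give
\[
\sum_{b\notin D}\big[\psi(\omega(D))-\psi(\omega(D\cup b))\big]\ge\psi'(\omega(D))\,\frac{\Inf(\mathcal A(D))}{p(D)}\ge1-p(D).
\]
Apply (\ref{dynkin}) to $\varphi=\psi\circ\omega\ge0$, and use $\psi(\Lambda)\le\tau(\Lambda)$.
\end{IEEEproof}

\subsection{Reduction to a Deterministic Subsystem}

We next discard the directions that the kernel rarely uses. The remaining subsystem does not depend on the labels, and its equations will turn out to be almost independent. A subspace is called \emph{invariant} if it is preserved by $I\otimes\gamma$ for all $\gamma\in\Gamma$. If $S$ is a family of invariant subspaces, then $\A S\subseteq T(S)$.

\begin{lemma}\label{Lpeel}
For each $\eta\in(0,1)$ there is a deterministic family of invariant subspaces $S_v\subseteq E_v\otimes\F^\kappa$ with the following properties.

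1) $\PP(\ker\A\not\subseteq S)\le m\kappa n\,\eta$.

2) $\E[\dim\ker\A-\dim(S\cap\ker\A)]\le\dfrac{2\kappa r}{g(1-\eta)}$.

3) Each $T_a(S)$ has a basis of vectors $t$ with $\PP(t\in\A S)\ge\eta/Q$. Here $t$ is extended by zero to the other CNs.
\end{lemma}
\begin{IEEEproof}
For a family $S$, let $K_v(S)$ be the projection of $S\cap\ker\A$ onto VN $v$. Start from $S^0_v=E_v\otimes\F^\kappa$. As long as some current $S_v$ has a proper invariant subspace $S'$ with $\PP(K_v(S)\not\subseteq S')<\eta$, replace $S_v$ by $S'$. This gives deterministic families $S^0\supset S^1\supset\dots\supset S^k=S$ with $k\le m\kappa n$.

Let $\xi_i$ be the dimension of the image of $S^{i-1}\cap\ker\A$ in $S^{i-1}/S^i$. Then $\PP(\xi_i>0)<\eta$, and $\sum_i\xi_i$ is the loss of dimension in Claim 2). A union bound proves Claim 1).

Define $\xi_i^b$ in the same way, with the equations of CN $b$ removed. It does not depend on the labels at $b$, and $\xi_i^b\ge\xi_i$. Removing $b$ increases the kernel dimension in $S^0$ by at most $\kappa m_b$ and does not decrease it in $S$. Hence $\sum_i(\xi_i^b-\xi_i)\le\kappa m_b$, and
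\[
\sum_{i}\sum_{j\ge1}\E\,\mathrm{Var}_b(1_{\xi_i\ge j})\le\sum_{i}\sum_{j\ge1}\E\big(1_{\xi_i^b\ge j}-1_{\xi_i\ge j}\big)^2\le\kappa m_b .
\]
The events $\{\xi_i\ge j\}$ are preserved by all gauge transformations and have probability less than $\eta$. Summing over $b$ and using Claim 1) of Lemma \ref{Linf}, we find $\frac g2(1-\eta)\sum_i\E\xi_i\le\kappa r$. This is Claim 2).

Call $s\in S_v$ \emph{frequent} if $\PP(s\in K_v(S))\ge\eta/Q$. The law of $K_v(S)$ is $\Gamma$-invariant, so the span $S'$ of the frequent vectors is invariant. If $S'\ne S_v$, a union bound over at most $Q$ lines gives $\PP(K_v(S)\not\subseteq S')<\eta$, and the procedure would not have stopped. Thus the frequent vectors span $S_v$. Since $I\otimes(\gamma_0-I)$ is a bijection of $S_v$, the vectors
\[
t=(W_{av}\otimes(\gamma_0-I))\,s,\qquad v\in\partial a,\quad s\in S_v\text{ frequent},
\]
span $T_a(S)$.

Fix such a vector. Suppose that $x\in S$ has $x_v=s$ and lies in the kernel when $\gamma_{av}=I$. After changing this one label to $\gamma_0$, we have $\A x=t$. Therefore
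\[
\PP(t\in\A S\mid\gamma_{av}=\gamma_0)\ge\PP(s\in K_v(S)\mid\gamma_{av}=I).
\]
The event on the left is preserved by gauge transformations at $v$, and the event on the right by those at $a$. Each is therefore independent of $\gamma_{av}$. Dropping the conditioning proves Claim 3).
\end{IEEEproof}

\begin{lemma}\label{Lcoker}
For the family of Lemma \ref{Lpeel} and $T=T(S)$,
\[
\E\dim(T/\A S)\le\tau(\ln(Q/\eta))\,\dim T ,
\]
where $\tau$ is either bound of Lemma \ref{Ltime}, under the conditions stated there.
\end{lemma}
\begin{IEEEproof}
Put $T_D=\bigoplus_{b\in D}T_b$. For a basis vector $t\in T_a$ from Lemma \ref{Lpeel}, the events $\mathcal A_t(D)=\{t\in\A S+T_D\}$ satisfy the hypotheses of Lemma \ref{Ltime} with $o=a$. Let $\varphi(D)=\E\dim(T/(\A S+T_D))$. Then $\varphi(D)-\varphi(D\cup a)$ is at most the sum of $1-\PP(\mathcal A_t(D))$ over the basis of $T_a$. Apply (\ref{dynkin}), and then Lemma \ref{Ltime} to each of the $\dim T$ basis vectors.
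\end{IEEEproof}

\subsection{Theorems for a Fixed Erasure Pattern}

\begin{theorem}\label{T1}
Let $\Gamma$ be mixing and let $G$ have girth at least $g$. For all matrices $W_{av}$ and every erasure pattern,
\[
\Phi\le\E\,\mathcal N\le\Phi+\big(4+2\ln(2Q)\big)\frac rg .
\]
\end{theorem}
\begin{IEEEproof}
The lower bound is in Lemma \ref{Lcount}. Take $\eta=1/2$ in Lemma \ref{Lpeel}. We have
\[
\dim(S\cap\ker\A)=\dim S-\dim T+\dim(T/\A S).
\]
By Lemmas \ref{Lcount} and \ref{Lcoker}, the expectation of this quantity is at most $\kappa\Phi+2\kappa r\ln(2Q)/g$. Add the loss $4\kappa r/g$ from Lemma \ref{Lpeel} and divide by $\kappa$.
\end{IEEEproof}

\begin{corollary}\label{C1}
Let $q\ge3$, and let $G$ be a bipartite graph with girth at least $g$ and matching number $\nu$. Place independent uniform elements of $\F_q^*$ on its edges. The resulting matrix satisfies $(1-6/g)\nu\le\E\,\mathrm{rank}\le\nu$.
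\end{corollary}
\begin{IEEEproof}
A nonzero minor contains a matching, which gives the upper bound. For the lower bound, keep only the $\nu$ rows covered by a maximum matching and erase all VNs. Then $r=\nu$, $Q=1$ and $\Phi=n-\nu$. Apply Theorem \ref{T1} and note that $4+2\ln2<6$.
\end{IEEEproof}

The order $1/g$ cannot be improved. On a cycle of length $g$ the matrix has corank one with probability $1/(q-1)$, so its expected rank is $\big(1-\frac{2}{(q-1)g}\big)\nu$. The assumption $q\ge3$ is also necessary, as shown in Appendix B.

\begin{proposition}\label{P1}
For every $g$ and $\delta>0$ there is a bipartite graph of girth at least $g$ with $n$ VNs, matching number at least $(1-\delta)n$, and rank at most $\delta n$ over $\F_2$. Its degrees depend on $g$ and $\delta$.
\end{proposition}

\begin{theorem}\label{T2}
Let $\Gamma$ be mixing. There is a constant $C$ depending only on $|\Gamma|$ with the following property. Suppose that $G$ has girth at least $g$ and that the erasure pattern has margin $\delta$. Then, for every $\Lambda\ge1$ with $C\ln^3(g\Lambda)<\delta g$,
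\[
\PP(\mathcal N\ne0)\le m\kappa Q\,n\,e^{-\Lambda}.
\]
\end{theorem}
\begin{IEEEproof}
Take $C=\max(C_0,32^3)$, so that the hypothesis implies $g\Lambda\le e^{g/32}$. We may assume that $\eta=Qe^{-\Lambda}<1$. For the family of Lemma \ref{Lpeel}, Lemmas \ref{Lcount} and \ref{Lcoker} give
\[
\delta\dim T\le\dim T-\dim S\le\E\dim(T/\A S)\le\frac{C\ln^3(g\Lambda)}g\,\dim T .
\]
Hence $T=0$, and the margin forces $S=0$. Claim 1) of Lemma \ref{Lpeel} completes the proof.
\end{IEEEproof}

\section{Potential Functions and MAP Thresholds}

From now on the $W_{av}$ are independent and uniform in $\GL_m(\F)$, and packets are erased independently with probability $\epsilon$. A change of basis at each VN affects neither the deficiency nor the margin. When studying these two quantities, we may therefore assume that the $E_v$ are independent $\GL_m(\F)$-invariant subspaces, independent of the $W_{av}$, with density $\ch_\epsilon=\mathrm{Binomial}(m,\epsilon)$.

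Let $\lambda,\rho$ be edge-perspective degree polynomials with all degrees at least two, and let $L,R$ be their node-perspective versions \cite{MCT}.

\begin{definition}
A sequence $G_n$ of Tanner graphs with bounded degrees, all at least two, is \emph{$(\lambda,\rho)$-tree-like} if, for every fixed radius, the neighborhood of a uniform VN converges in distribution to that of the root of the following random tree. The root is a VN with degree distribution $L$. Independently, every other VN has $i-1$ children with probability $\lambda_i$, and every CN has $j-1$ children with probability $\rho_j$.
\end{definition}

In particular, every sequence of $(d_v,d_c)$-regular graphs with girth tending to infinity is tree-like.

\subsection{The Uncoupled Potential}

We write $\lambda^\boxdot(\y)=\sum_i\lambda_i\y^{\boxdot(i-1)}$, and similarly for the other polynomials. It will be useful to delete each CN with a probability $\theta$. A deleted CN sends the whole space, so the CN update becomes $\rho_\theta(\x)=(1-\theta)\rho^\boxtimes(\x)+\theta\Delta_m$. Define
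\[
V_\epsilon(\y)=\frac{H(\ch_\epsilon\boxdot L^\boxdot(\y))}{L'(1)},\qquad
B_\theta(\x)=H(\x)-(1-\theta)\frac{H(R^\boxtimes(\x))}{R'(1)} .
\]
By multilinearity and (\ref{dual}), their derivatives in a direction $\mathtt d$ with zero sum are
\begin{equation}\label{grad}
dV_\epsilon(\y)[\mathtt d]=\langle\ch_\epsilon\boxdot\lambda^\boxdot(\y),\mathtt d\rangle,\qquad
dB_\theta(\x)[\mathtt d]=\langle\mathtt d,\rho_\theta(\x)\rangle .
\end{equation}

\begin{definition}
The \emph{potential function} is
\[
U_\theta(\x,\epsilon)=L'(1)\big[\langle\x,\y\rangle-V_\epsilon(\y)-B_\theta(\x)\big],\qquad\y=\rho_\theta(\x).
\]
An \emph{uncoupled fixed point} (UFP) is a density with $\x=\ch_\epsilon\boxdot\lambda^\boxdot(\rho^\boxtimes(\x))$. We set
\[
\Psi(\epsilon)=\max_{\x\text{ UFP}}\{-U_0(\x,\epsilon)\},\qquad
\pot=\sup\{\epsilon:U_0(\x,\epsilon)>0\text{ for every UFP }\x\ne\Delta_0\}.
\]
\end{definition}

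For $q=2$, (\ref{dual}) shows that $U_0$ is the function $U_{\mathrm s}$ of \cite{Zhang}. Since $\Delta_0$ is a UFP with zero potential, $\Psi\ge0$. The next lemma follows the monotonicity argument of \cite{Kumar,Zhang}.

\begin{lemma}\label{Lpot}
If $\epsilon<\pot$, every UFP other than $\Delta_0$ has positive potential. If $\epsilon>\pot$, then $\Psi(\epsilon)>0$.
\end{lemma}
\begin{IEEEproof}
Both claims follow once we show that $\Psi(\epsilon')>-U_0(\x_0,\epsilon)$ whenever $\x_0\ne\Delta_0$ is a UFP at $\epsilon<\epsilon'$.

Put $\y_l=\rho^\boxtimes(\x_l)$ and $\x_{l+1}=\ch_{\epsilon'}\boxdot\lambda^\boxdot(\y_l)$. These sequences increase, and $\x_l$ converges to a UFP at $\epsilon'$. Let $J(\x,\y)=V_{\epsilon'}(\y)+B_0(\x)-\langle\x,\y\rangle$. Integrating (\ref{grad}) along line segments and using (\ref{super}) gives
\[
J(\x_l,\y_l)\le J(\x_{l+1},\y_l)\le J(\x_{l+1},\y_{l+1}).
\]
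Hence $\Psi(\epsilon')\ge L'(1)J(\x_0,\y_0)$. Finally, $V_{\epsilon'}(\y_0)>V_\epsilon(\y_0)$. Indeed, $L^\boxdot(\y_0)\ne\Delta_0$, and in the monotone coupling of the channels, with positive probability no packet is erased at $\epsilon$ and all are erased at $\epsilon'$.
\end{IEEEproof}

\begin{lemma}\label{Lround}
Let $\mu_v$ be a law on the subspaces of $E_v$, for each VN. Let $\mu_a$ be a law of $(S_v)_{v\in\partial a}$ with marginals $\mu_v$, for each CN. Then
\begin{equation}\label{LP}
\Phi\ge\sum_v\E_{\mu_v}\dim S_v-\sum_a\E_{\mu_a}\dim T_a(S).
\end{equation}
\end{lemma}

This is a case of the exactness of linear programming for submodular costs on lattices \cite{TZ}. A short proof is given in Appendix C.

\begin{lemma}\label{Llow}
If $G_n$ is $(\lambda,\rho)$-tree-like, then $\liminf\E\Phi/n\ge\Psi(\epsilon)$.
\end{lemma}
\begin{IEEEproof}
Let $\x$ be a UFP and $\y=\rho^\boxtimes(\x)$. Given the matrices and erasures, we define a law $\pi^{(l)}$ of a subspace on each directed edge. At $l=0$ it is the invariant law with density $\x$ on edges leaving a VN, and $\y$ on edges leaving a CN. We obtain $\pi^{(l+1)}$ by applying the relevant rule in (\ref{BP}) to independent inputs with laws $\pi^{(l)}$.

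On the random tree, the average of $\pi^{(1)}$ over the degree and the data of the sending node is $\pi^{(0)}$, because $\x$ is a UFP. By multilinearity, $\pi^{(l)}$ is a bounded martingale as successive layers of the tree are revealed. Therefore $\E\|\pi^{(l+1)}-\pi^{(l)}\|_1\to0$.

At each node, sample independent incoming messages from $\pi^{(l)}$, compute the outgoing ones, and put $S_v=X_{v\to a}\cap Y_{a\to v}$ on each edge. At a VN this subspace is the same on all edges, and we call its law $\mu_v$. At a CN we obtain a joint law $\tilde\mu_a$. The law $\mu_v$ and the $v$-marginal of $\tilde\mu_a$ are both laws of an intersection of two independent messages, at times $(l+1,l)$ and $(l,l+1)$ respectively. Their expected total variation distance on the tree thus tends to zero. By coupling each coordinate, we can change $\tilde\mu_a$ into a law $\mu_a$ with marginals $\mu_v$. This changes $\E\dim T_a$ by at most $m$ times the sum of those distances.

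It remains to evaluate (\ref{LP}) with $\tilde\mu_a$ on the tree. A VN contributes $L'(1)V_\epsilon(\y)$ on average. At a CN, the map $(s_v)\mapsto\sum_vW_{av}s_v$ has the same kernel on $\bigoplus S_v$ as on $\bigoplus X_{v\to a}$. Hence
\[
\dim T_a(S)=\sum_v\dim S_v-\sum_v\dim X_{v\to a}+\dim\sum_vW_{av}X_{v\to a}.
\]
The average of this expression per edge is $\langle\x,\y\rangle-B_0(\x)$. So the value per VN is $-U_0(\x,\epsilon)$. For fixed $l$, all quantities used depend on bounded neighborhoods. Apply Lemma \ref{Lround} to $G_n$, and let $n\to\infty$ and then $l\to\infty$.
\end{IEEEproof}

\subsection{A Coupled Chain Built from a Fixed Graph}

For the opposite bound we use spatial coupling as a proof device, in the spirit of \cite{GMU}. Our chain is built from the given graph and the given erasure pattern.

\begin{definition}
Choose independent uniform shifts $\sigma_{av}\in\{0,\dots,w-1\}$. For $N\le\infty$, the \emph{chain of length $N$} has VNs $(v,i)$ with $1\le i\le N$ and CNs $(a,j)$ with $1\le j\le N+w-1$. For each edge $av$ of $G$, VN $(v,i)$ is joined to $(a,i+\sigma_{av})$ with matrix $W_{av}$. Its erased space is $E_v$. The chain carries no $\Gamma$-labels. For a set $D$ of CNs of $G$, deleting $D$ means deleting all copies of these CNs.
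\end{definition}

Let $k_N$ be the dimension of the solution space of the finite chain. Placing the same family $S$ at every position shows that
\begin{equation}\label{chain}
k_N\ge N\dim S-(N+w-1)\sum_{a\notin D}\dim T_a(S).
\end{equation}

Suppose that each CN belongs to $D$ independently with probability $\theta$. When $G$ is the random tree, the messages of the infinite chain obey the coupled DE recursion
\[
\x_i^{(l)}=\ch_\epsilon\boxdot\lambda^\boxdot(\bar\y_i^{(l)}),\qquad
\bar\y_i^{(l)}=\frac1w\sum_{k=0}^{w-1}\rho_\theta\Big(\frac1w\sum_{j=0}^{w-1}\x^{(l-1)}_{i+k-j}\Big)
\]
for $i\ge1$. Here $\x_i^{(0)}=\ch_\epsilon$ for $i\ge1$, and $\x_i^{(l)}=\Delta_0$ for $i\le0$. Different branches of a computation tree are independent because they project to disjoint parts of $G$.

By induction, $\x_i^{(l)}$ is nonincreasing in $l$ and nondecreasing in $i$. Let $\x_i,\bar\y_i$ be the limits in $l$, and let $\x_\infty=\lim_i\x_i$ and $\y_\infty=\rho_\theta(\x_\infty)$. Then $\x_\infty=\ch_\epsilon\boxdot\lambda^\boxdot(\y_\infty)$. The following identity is a form of the shift argument of \cite{Yedla,Kumar}.

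\begin{lemma}\label{Lshift}
With an implied constant depending only on $\lambda,\rho,m$,
\[
H(\ch_\epsilon\boxdot L^\boxdot(\bar\y_1))=-U_\theta(\x_\infty,\epsilon)+O(1/w).
\]
\end{lemma}
\begin{IEEEproof}
Put $\bar\x_j=w^{-1}\sum_{k=0}^{w-1}\x_{j-k}$. The increments of $\bar\x$ and $\bar\y$ have $\ell_1$-norm at most $2/w$. Ordered densities satisfy $\|\mathtt a-\mathtt a'\|_1\le2|H(\mathtt a-\mathtt a')|$, so these norms sum to at most $2m$ for each sequence. Their squares therefore sum to $O(1/w)$. Taylor's formula and (\ref{grad}) give
\begin{align*}
V_\epsilon(\y_\infty)-V_\epsilon(\bar\y_1)&=\sum_{i\ge1}\langle\x_i,\bar\y_{i+1}-\bar\y_i\rangle+O(1/w),\\
B_\theta(\x_\infty)&=\sum_{j\ge1}\langle\bar\x_j-\bar\x_{j-1},\rho_\theta(\bar\x_j)\rangle+O(1/w)
=\sum_{i\ge1}\langle\x_i-\x_{i-1},\bar\y_i\rangle+O(1/w).
\end{align*}
When the two lines are added, the sums telescope to $\langle\x_\infty,\y_\infty\rangle$, because $\langle\Delta_0,\cdot\rangle=0$. Multiplying by $L'(1)$ gives the claim.
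\end{IEEEproof}

\begin{lemma}\label{Lup}
If $G_n$ is $(\lambda,\rho)$-tree-like, then $\E\Phi/n\to\Psi(\epsilon)$.
\end{lemma}
\begin{IEEEproof}
Take $\theta=0$, run $l$ iterations on the infinite chain, and put
\[
Z=\sum_v\dim\Big(E_v\cap\bigcap_{a\in\partial v}Y_{a\to(v,1)}\Big).
\]
A solution of a finite chain, extended by zero, solves the infinite chain. So the restrictions of such solutions to position $1$ form a space of dimension at most $Z$. The solutions vanishing at position $1$ are those of a chain of length $N-1$. Hence $k_N\le k_{N-1}+Z$, and $k_N\le NZ$. Dividing (\ref{chain}) by $N$ and letting $N\to\infty$ gives $\Phi\le Z$.

As $n\to\infty$ and then $l\to\infty$, $\E Z/n$ tends to $H(\ch_\epsilon\boxdot L^\boxdot(\bar\y_1))$. By Lemma \ref{Lshift}, this is at most $\Psi(\epsilon)+O(1/w)$. Let $w\to\infty$ and combine with Lemma \ref{Llow}.
\end{IEEEproof}

For $m=1$, Lemma \ref{Lup} recovers a case of the matching formula of \cite{BLS}. Block errors require a stronger statement, which must hold for all families $S$, however small.

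\begin{lemma}\label{Lmargin}
Fix $d_v\ge3$ and $d_c\ge2$. Let $G_n$ be $(d_v,d_c)$-regular with girth $g_n$, where $g_n/\ln\ln n\to\infty$. For every $\epsilon<\pot$ there is $\delta>0$ such that the erasure pattern has margin $\delta$ with probability tending to one.
\end{lemma}
\begin{IEEEproof}
Let $\theta\to0$ and $w\to\infty$. By Lemma \ref{Lshift} and continuity, every limit point of $\x_\infty$ is a UFP with $U_0\le0$. By Lemma \ref{Lpot}, it equals $\Delta_0$. We can therefore fix $\theta>0$ and $w$ with $H(\x_\infty)<1/(2d_c^3)$.

Color the CNs of $G_n$ greedily with $\chi=(d_vd_c)^2$ colors, so that distinct CNs at distance at most four have different colors. Mark each CN independently with probability $\theta$. Choose a uniform color, and let $D$ be the set of marked CNs of that color. Each CN lies in $D$ with probability $\theta/\chi$. Fix $N$ and $\delta>0$ such that
\begin{equation}\label{choice}
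(1+w/N)(1-\theta/\chi)<1-\delta .
\end{equation}

We claim that $k_N=0$ with probability tending to one when $D$ is deleted. Condition on the color. Let $p_l$ be the largest probability that a given VN message of the finite chain is nonzero after $l$ iterations. We only use $l\le g_n/4-1$, so that computation trees project injectively into $G_n$. The messages are contained in those of the infinite chain with all marked CNs deleted. Since $\x_i\preceq\x_\infty$, there is $l_0$, independent of $n$, with $p_{l_0}\le1/(2d_c^3)$.

If $v$ has no neighbor of the chosen color, each message from a copy of $v$ is contained in two independent messages from undeleted CNs. At iteration $l+1$ it is nonzero with probability at most $(d_cp_l)^2$. Otherwise $v$ has exactly one neighbor of that color, and each of its messages is contained in the message from a CN of another color. The other neighbors of that CN are VNs of the first kind, by the coloring and the girth. In both cases,
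\[
p_{l+2}\le d_c^3p_l^2,\qquad\text{and so}\qquad p_{l_0+2j}\le2^{-2^j}.
\]
We may take $j=g_n/8-O(1)$. A union bound over the $Nnd_v$ messages proves the claim.

By Markov's inequality, with probability tending to one the matrices and erasures are such that $k_N=0$ has conditional probability $1-o(1)$. Fix such matrices and erasures. On the event $k_N=0$, (\ref{chain}) gives $\dim S\le(1+w/N)\sum_{a\notin D}\dim T_a(S)$ for every $S$. Averaging over the shifts and $D$ yields
\[
(1-o(1))\dim S\le(1+w/N)(1-\theta/\chi)\dim T(S),
\]
uniformly in $S$. The lemma follows from (\ref{choice}).
\end{IEEEproof}

\subsection{Theorems for the MAP Threshold}

In the following theorems $q,m,\kappa$ and a mixing group $\Gamma$ are fixed. Probabilities are taken over the edge matrices, the labels and the erasures. The graphs are deterministic.

\begin{theorem}\label{T3}
For every $(\lambda,\rho)$-tree-like sequence $G_n$ and every $\epsilon\in[0,1]$,
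\[
\frac{\mathcal N}n\longrightarrow-\min_{\x\text{ UFP}}U_0(\x,\epsilon)
\]
in probability and in mean. The limit is zero for $\epsilon<\pot$ and positive for $\epsilon>\pot$.
\end{theorem}
\begin{IEEEproof}
Fix $g$. Only $o(n)$ CNs lie on cycles shorter than $g$, and removing them changes $\mathcal N$ and $\Phi$ by $o(n)$. Apply Theorem \ref{T1} conditionally on the matrices and erasures. This gives $0\le\E\mathcal N-\E\Phi\le O(n/g)+o(n)$. Since $g$ is arbitrary, Lemma \ref{Lup} shows that $\E\mathcal N/n\to\Psi(\epsilon)$.

Changing the data of one edge or one VN changes $\mathcal N$ by at most $m$. Its variance is thus $O(n)$ by the Efron--Stein inequality. The last assertion is Lemma \ref{Lpot}.
\end{IEEEproof}

\begin{theorem}\label{T4}
Fix $d_v\ge3$ and $d_c\ge2$. Let $G_n$ be any sequence of $(d_v,d_c)$-regular Tanner graphs whose girths satisfy $g_n/(\ln\ln n)^3\to\infty$. The MAP block error probability tends to zero if $\epsilon<\pot$, and to one if $\epsilon>\pot$.
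\end{theorem}
\begin{IEEEproof}
For $\epsilon<\pot$, Lemma \ref{Lmargin} gives a fixed margin $\delta$ with probability tending to one. This event does not involve the $\Gamma$-labels. With $\Lambda=2\ln n$, we have $\ln^3(g_n\Lambda)=o(g_n)$. Theorem \ref{T2} then bounds the conditional probability of $\mathcal N\ne0$ by $O(1/n)$. For $\epsilon>\pot$, Theorem \ref{T3} shows that the success probability $\E\,q^{-\kappa\mathcal N}$ tends to zero.
\end{IEEEproof}

\begin{remark}
Theorem \ref{T4} applies to explicit regular graphs of logarithmic girth, such as those obtained by the construction in \cite{PTS}.
\end{remark}

\begin{remark}
For $q=2$ and $\kappa=1$ there is no mixing group. The inequality $\mathcal N\ge\Phi$ and Lemma \ref{Lup} still hold. Hence the potential threshold is an upper bound on the MAP threshold of every tree-like sequence. We do not prove equality in this case.
\end{remark}

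\section{Conclusion}
When the labels are drawn from a mixing group, gauge symmetry turns the girth of a Tanner graph into a bound on influences, and this bound controls the rank of the whole parity-check matrix. For such codes, the potential function introduced to study spatial coupling also describes MAP erasure decoding on every tree-like graph sequence. Our method does not cover single-bit erasures over $\F_2$ or channels that introduce errors, since the channel output then breaks the symmetry.

\appendices

\section{Proof of Claim 2) of Lemma \ref{Linf}}

The hypotheses imply $g\ge6$. Let $\beta(F)$ be the cycle rank of an edge set $F$, that is, the least number of edges whose removal leaves a forest.

\emph{Step 1: small edge sets have small cycle rank.} We show that
\begin{equation}\label{rank}
\beta(F)\le4|F|\ln|F|/g\qquad(F\ne\emptyset).
\end{equation}
Put $k=g/2-1\ge g/4$. Let $e_i$ count the edges of $F$ in the ball of radius $i$ around a nonisolated node, with distances measured in $F$. The balls of radius at most $k$ are trees. Since $1\le e_1\le e_{k+1}\le|F|$, some $i\le k$ has $e_{i+1}\le|F|^{1/k}e_i$. Remove the edges leaving this ball. They form a fraction at most $1-|F|^{-1/k}\le\ln|F|/k$ of the edges meeting the ball. Set the ball aside and repeat on the rest. This proves (\ref{rank}).

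\emph{Step 2: large closed sets meet many CNs.} In a closed set $F$, every VN has degree at least two, so $c(F)\ge|F|/2-\beta(F)$. By (\ref{rank}), $c(F)\ge|F|/4$ when $|F|\le e^{g/16}$. Two CNs share at most one VN, so we always have $|F|\le c(F)^2$. Consequently,
\begin{equation}\label{many}
c(F)\ge\ell/4\qquad\text{if $F$ is closed, }|F|>\ell\text{ and }\ell\le e^{g/32}.
\end{equation}

\emph{Step 3: closed sets intersect in few ways.} Let $\ell\ge4$, let $\mathcal F$ be the family of closed sets with at most $\ell$ edges, and put $\beta=8\ell\ln(2\ell)/g$. A \emph{trace} on $F\in\mathcal F$ is a set $F\cap F'$ with $F'\in\mathcal F$. We claim that there are at most $M=(4\ell)^{6\beta}$ traces on $F$.

Assume $F\ne\emptyset$. The union $F\cup F'$ is closed and has cycle rank at most $\beta$. Let $X$ consist of its nodes of degree at least three, together with $o$ if present. All its other nodes have degree two, so $\sum_{i\in X}(\deg i-2)\le2\beta-2$. It follows that $|X|\le2\beta$ and $\sum_{i\in X}\deg i\le6\beta$. Cutting at $X$ splits the union into at most $3\beta$ paths with ends in $X$ and at most $\beta$ cycles avoiding $X$.

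Since $F$ and $F'$ are closed, each is a union of these pieces. Given $F$, the trace is thus determined by the nodes of $X$ that lie in $F$ and by one edge from each piece of the trace. This is a choice of at most $6\beta$ objects among at most $3\ell$ nodes and edges, which proves the claim.

\emph{Step 4: a fourth-moment inequality.} Let $f=\sum_{F\in\mathcal F}f_F$ and $\alpha_F=\|f_F\|_2$. Gauge transformations with $h_o=I$ can set the labels on a spanning forest of $F$ arbitrarily. Each of their orbits in $\Gamma^F$ therefore has probability at least $|\Gamma|^{-\beta}$. Since $f_F$ is constant on orbits, $\|f_F\|_\infty\le|\Gamma|^{\beta/2}\alpha_F$. Hence
\[
|\E f_{F_1}f_{F_2}f_{F_3}f_{F_4}|\le|\Gamma|^\beta\alpha_{F_1}\alpha_{F_2}\alpha_{F_3}\alpha_{F_4}.
\]
The expectation vanishes if some edge lies in exactly one of the four sets. Otherwise $F_i=\bigcup_{j\ne i}P_{ij}$, where $P_{ij}=F_i\cap F_j$.

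Define $\zeta(P,P',P'')=\alpha_F$ if $F=P\cup P'\cup P''$ belongs to $\mathcal F$ and the three sets are traces on $F$, and let $\zeta=0$ otherwise. By Step 3, $\sum\zeta^2\le M^3\|f\|_2^2$. Moreover,
\[
\E f^4\le|\Gamma|^\beta\sum\zeta(P_{12},P_{13},P_{14})\,\zeta(P_{12},P_{23},P_{24})\,\zeta(P_{13},P_{23},P_{34})\,\zeta(P_{14},P_{24},P_{34}).
\]
Apply Cauchy--Schwarz in $P_{12}$, then in $P_{34}$, and then jointly in the other four indices. The sum is at most $(\sum\zeta^2)^2$. Therefore
\[
\E f^4\le K\|f\|_2^4,\qquad K=|\Gamma|^\beta M^6\le\exp\big(C_1\ell\ln^2\ell/g\big),
\]
where $C_1\ge1$ depends only on $|\Gamma|$.

\emph{Step 5: conclusion.} Put $\omega=\ln(1/p)\le\Lambda$. Suppose first that $\omega\ge4$, and choose
\[
\ell=\frac{g\omega}{2C_1\ln^2(g\Lambda)}\le g\Lambda\le e^{g/32}.
\]
If $\ell\ge4$, then $K\le e^{\omega/2}$ and $pK\le1/4$. H\"older's inequality gives
\[
\|f\|_2^2=\E[f1_{\mathcal A}]\le p^{3/4}K^{1/4}\|f\|_2 ,
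\]
so $\|f\|_2^2\le p/2$. The closed sets with more than $\ell$ edges thus carry squared norm at least $p/2$. By (\ref{ES}) and (\ref{many}), $\Inf(\mathcal A)\ge\ell p/8$. If $\ell<4$, the same bound follows from Claim 1). This proves Claim 2) with $C_0=20C_1$ when $\omega\ge4$. When $\omega<4$, Claim 1) already implies it. \hfill$\blacksquare$

\section{Proof of Proposition \ref{P1}}

We sample rows from the parity-check matrix of a Euclidean geometry code. The rank estimate is the argument of Guo, Kopparty and Sudan for lifted codes \cite{GKS}.

Fix $b$ with $2^b\ge g$. Let $d=2^{bk}$ and $n=d^g$, where $k\to\infty$. Consider the incidence matrix of affine lines (rows) and points (columns) of $\F_d^g$. Split the binary digits of an exponent in $\{0,\dots,d-1\}$ into $k$ blocks of length $b$. Call a monomial $\prod_{i=1}^gz_i^{\alpha_i}$ \emph{good} if there is a block on which all $\alpha_i$ vanish.

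A good monomial sums to zero on every line. Indeed, by Lucas' theorem, its restriction to a line with parameter $s$ is a combination of powers $s^{e_1+\dots+e_g}$, where all $e_i<d$ vanish on the same block. Such a power sums to zero over $\F_d$ unless its exponent is a positive multiple of $d-1$. Multiplication by a power of two modulo $d-1$ rotates the digits. Rotating the zero block to the top gives exponents with sum at most $g(d/2^b-1)<d-1$. This sum is divisible by $d-1$ only if all $e_i$ are zero.

The monomials are linearly independent functions. So the rank is at most the number of monomials that are not good, which is $(1-2^{-bg})^kn=o(n)$. The rank is the same over $\F_2$ and $\F_d$.

Now choose $n$ lines independently and uniformly as CNs. A random line contains two given points with probability at most $(d/n)^2$. The expected number of cycles of length $2j$ is therefore at most $d^{2j}$, and the expected number of cycles shorter than $g$ is $o(n)$. Give each edge at VN $v$ the weight $1/\max(d,\deg v)$. This is a fractional matching. Since $\deg v$ is binomial with mean $d$, its expected size is at least $(1-d^{-1/2})n$. In a bipartite graph the matching number is at least the size of any fractional matching. Some outcome therefore has matching number $n-o(n)$ and $o(n)$ short cycles. Deleting one CN from each short cycle completes the proof. \hfill$\blacksquare$

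\section{Proof of Lemma \ref{Lround}}

The consistent families of laws form a compact polytope. Among the maximizers of the right-hand side of (\ref{LP}), choose one that maximizes
\begin{equation}\label{second}
\sum_v\E_{\mu_v}(\dim S_v)^2+\sum_a\E_{\mu_a}\Big(\sum_{v\in\partial a}\dim S_v\Big)^2 .
\end{equation}
Transform every law as follows: draw two independent samples $S,S'$, and output the coordinatewise sum or the coordinatewise intersection, each with probability $1/2$. The marginals remain consistent, and $\E\dim S_v$ is unchanged. Since
\[
T_a(S+S')=T_a(S)+T_a(S'),\qquad T_a(S\cap S')\subseteq T_a(S)\cap T_a(S'),
\]
$\E\dim T_a$ does not increase. The new family is thus again a maximizer. By strict convexity of the square, (\ref{second}) increases unless the two samples are almost surely nested for every law. Hence every law is supported on a chain under inclusion.

For $t\in(0,1)$, let $S_v(t)$ be the $t$-quantile of $\mu_v$ along its chain. The $v$-component of the $t$-quantile of $\mu_a$ is nondecreasing in $t$ and has law $\mu_v$ for uniform $t$. It therefore equals $S_v(t)$ for almost every $t$. So the maximum of the right-hand side of (\ref{LP}) equals
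\[
\int_0^1\big[\dim S(t)-\dim T(S(t))\big]\,dt\le\Phi .
\]
\hfill$\blacksquare$

\end{document}
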